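# Can One Graph Prompt Serve All Graphs? Universality, Depth and Token Cost for Frozen GCNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph prompt is trained once and then attached to every input graph. Yet the known proofs that prompts simulate arbitrary data operations choose the prompt, or some of its coefficients, separately for each graph. This paper proves the guarantee for one shared prompt. **First**, every frozen full-rank Leaky-ReLU GCN with at least four layers, of any width, is universal under subgraph prompting. If node features are distinct within each graph, one prompt produces arbitrary target embeddings exactly on any dataset, and approximately on unseen graphs from any distribution. Arbitrarily small feature noise removes the distinctness assumption from the approximation result. **Second**, under sum aggregation the depth is optimal: three layers fail on an open set of weights, for any number of tokens. Prompts that only change node features fail at every depth, even when combined with fine-tuning. **Third**, for $M$ generic graphs and embedding dimension $d$, zero error takes $\Theta(\min\{M,\sqrt{Md}\})$ distinct tokens at fixed depth. The positive results extend to normalized GCNs, where five layers give universality with unweighted prompt graphs.

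## 1 Introduction

Graph prompting adapts a pre-trained graph neural network by editing its input and leaving its weights alone. A feature prompt such as GPF adds learned vectors to the node features (Fang et al., 2023). A subgraph prompt such as All-in-One attaches a learned graph of tokens (Sun et al., 2023). The usual explanation for their success is that a prompt can imitate an operation on the data, such as deleting edges or changing features.

Wang, Sun and Cheng (2025) made this explanation precise. Let $F$ be the frozen model and $C(G)$ the embedding that the downstream task requires for a graph $G$. They call the graphs $G'$ with $F(G')=C(G)$ the *bridge set* of $G$. Their guarantee for full-rank GCNs says that for each $G$ some prompt moves $G$ into its bridge set.

In applications the quantifiers come in the opposite order. The prompt is fixed before the test graph arrives, and $C(G)$ is what we want to predict. The difference is substantial. A prompt for one graph has to reach one vector. A shared prompt has to compute a function of the graph, using only nonnegative undirected edges and a narrow network whose weights it cannot choose.

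We show that shared prompts can do this under the same full-rank hypothesis. **First**, we prove universality from four layers on, both on datasets and on distributions (Theorems 1 and 2). This holds for every full-rank choice of weights, including identity matrices and width one. **Second**, we prove that neither the fourth layer nor the subgraph form of the prompt can be dropped (Theorems 3 and 4). **Third**, we determine the number of distinct tokens needed for a generic dataset up to a constant factor (Theorem 5). Theorem 6 carries the positive results over to normalized aggregation and binary links. All proofs are in Appendix A.

## 2 Background

**Graphs and Tasks.** An input $G=(A,X)$ is a simple undirected graph on nodes $1,\dots,N$ with features $x_v\in\mathbb R^d$. The space of inputs is the disjoint union, over $N\ge1$ and $A$, of copies of $\mathbb R^{Nd}$. Isomorphisms must preserve features. A *task* is an isomorphism-invariant map $C$ from graphs to $\mathbb R^d$. A graph has *distinct features* if $x_u\ne x_v$ for $u\neq v$. Different graphs may share all their features and differ only in their edges.

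**Frozen Model.** An $L$-layer GCN computes

$$
h_v^{(0)}=x_v,\qquad h_v^{(l)}=\sigma\Big(W_l\sum_u S_{vu}h_u^{(l-1)}+\theta_l\Big),
$$

and $F(G)$ is the mean of the final states over all nodes. Here $\sigma(t)=\max(t,\alpha t)$ acts entrywise, with $0<\alpha<1$, and the biases $\theta_l$ are arbitrary. The model is *full-rank* if every $W_l\in\mathbb R^{d\times d}$ is invertible. Until Section 4.4 we use the sum aggregation $S=A+\tau I$, $\tau\ge0$, which Wang, Sun and Cheng (2025) use in their proofs.

**Graph Prompt.** A *gate* is a function $g(x)=\operatorname{sig}(\langle q,x\rangle+q_0)$, where $\operatorname{sig}(t)=1/(1+e^{-t})$. A prompt $\omega$ has three components:

- tokens with features $p_j\in\mathbb R^d$;
- a symmetric token structure $A_{in}$ with entries in $[0,1]$ and zero diagonal;
- an inserting pattern $A_{cro}[j,v]=\gamma_jg_j(x_v)$, with a gate $g_j$ and a gain $\gamma_j\in[0,1]$ for each token.

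The prompted graph $P_\omega(G)$ is $G$ together with these tokens and weighted undirected edges. We call the nodes of $G$ *data nodes*. As in the analysis of Wang, Sun and Cheng (2025), the links are learned separately from the token features. We restrict each cross link to depend on the feature of one node, so that the same prompt applies to every graph.

A prompt has *$k$ types* if its tokens fall into $k$ classes such that $(p_j,\gamma_j,g_j)$ depends only on the class of $j$, and the weight between two different tokens depends only on their classes. Thus $k$ counts distinct tokens. Further copies add no real parameters.

**Motivations.** Fang et al. (2023) prove that a feature prompt can imitate any transformation of a given graph in a linear model. Later work on universal graph prompts also fixes the graph first (LEAP, 2025). Wang, Sun and Cheng (2025) treat nonlinear models and also consider batches. Their batch upper bound uses a free row of coefficients for each graph, which leaves the prompt undefined on new graphs. To our knowledge, the following question has remained open: *which functions can one shared prompt make a given frozen GCN compute?*

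For transformers, prompting is known to be universal for constructed weights (Wang et al., 2023; Petrov et al., 2024) and for a random attention layer (Hsu and Lai, 2026). A GCN has no attention with which to look up an answer in the prompt, and our gates cannot see edges. Universality of GNNs with node identifiers or random features (Loukas, 2020; Abboud et al., 2021) lets the network depend on the target. The view of an input as a program goes back at least to Elsayed et al. (2019). Rauchwerger et al. (2026) run feedforward networks, encoded as weighted graphs, on a message-passing network designed for that purpose.

## 3 Why Does One Prompt Suffice? A Programming Perspective

### 3.1 Zero Error on a Batch of Graphs

**Theorem 1.** *Let $F$ be any full-rank GCN with $L\ge4$ layers. Let $G_1,\dots,G_M$ each have distinct features. For every task $C$ there is one prompt $\omega$ such that*

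$$
F(P_\omega(G_m))=C(G_m)\qquad\text{for all } m.
$$

One prompt therefore moves every graph of the dataset into its own bridge set. No task head is trained.

### 3.2 From a Batch to Unseen Graphs

**Theorem 2.** *Let $F$ be any full-rank GCN with $L\ge4$ layers. Let $G$ be a random graph that almost surely has distinct features. For every Borel task $C$ and every $\epsilon>0$ there is a prompt $\omega$ such that*

$$
\Pr\big[\|F(P_\omega(G))-C(G)\|\le\epsilon\big]\ge1-\epsilon .
$$

Taking $C=F\circ t$ shows that one prompt simulates any measurable, isomorphism-respecting data operation $t$ across the whole distribution. The task can also be a global property, such as connectivity.

Some assumption on the features is needed. A six-cycle and two disjoint triangles, with all features equal, receive the same output under every prompt. Noise removes this obstruction, as in random node initialization (Abboud et al., 2021). Let $G^\delta$ be $G$ with independent $\mathcal N(0,\delta^2I)$ noise added to each feature.

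**Corollary 1.** *Let $F$, $C$ and $\epsilon$ be as in Theorem 2, and let $G$ be any random graph. For every sufficiently small $\delta>0$ there is a prompt $\omega$ such that $\|F(P_\omega(G^\delta))-C(G)\|\le\epsilon$ with probability at least $1-\epsilon$.*

### 3.3 How the Prompt Computes

Two devices turn the prompt into a program. A path of tokens can deliver any vector at any chosen layer, because the token at distance $l$ from its end controls the state of that end at layer $l$. An undirected edge acts as a directed one if the states at its two ends have very different scales. With these devices, tokens can send signals into the input graph, collect the response, and act as neurons in the last layer.

The main obstacle is sign. Edge weights and pooling weights are nonnegative and $\sigma$ is convex, so these neurons produce only convex functions of what they collect. We obtain the missing concave term from the input graph. If the prompt sends in a node signal $-\beta$ and collects it two steps later with weights $\beta$, it receives

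$$
-\beta^\top S^2\beta=-\|S\beta\|^2 .
$$

For a suitable gate $\beta$, the vector $S\beta$ and the features determine the graph. Convex functions together with this one concave function then approximate every continuous task. One layer to send, two to propagate and one to collect give $L=4$.

## 4 The Limits and the Cost of a Shared Prompt

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^d$. Let $\mathcal H_N$ be the set of all graphs on nodes $1,\dots,N$ with $x_v=v\,\mathbf e_1$. These graphs are pairwise non-isomorphic, and Theorem 1 applies to them.

### 4.1 Three Layers Are Not Enough

**Theorem 3.** *Let $F$ have $L\le3$ layers and entrywise nonnegative weight matrices. As $N\to\infty$ through multiples of $8$, all but a vanishing fraction of the graphs $G^*\in\mathcal H_N$ have the following property. For the task equal to $\mathbf e_1$ on $G^*$ and to $0$ on the rest of $\mathcal H_N$, every prompt has error at least $1/2$ on some graph of $\mathcal H_N$. This remains true if the gates are arbitrary nonnegative functions of a node's feature.*

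Invertible matrices with positive entries form a nonempty open set. So four is the least depth at which Theorems 1 and 2 hold, even if one asks only for almost every choice of weights.

### 4.2 Feature Prompts Are Not Enough

**Theorem 4.** *Fix $d$, $L$ and $\epsilon>0$. For large $N$ there is a binary labeling of $\mathcal H_N$ with the following property. Suppose that one replaces the features by $\phi(x_v)$ for any map $\phi:\mathbb R^d\to\mathbb R^d$, chooses all weights and biases of the GCN freely, and applies any affine classifier to its output. Then the accuracy on $\mathcal H_N$ is at most $1/2+\epsilon$.*

This covers GPF, and GPF-plus with any number of basis vectors (Fang et al., 2023), combined with full fine-tuning. For $L\ge4$, a subgraph prompt fits the same labels exactly on any frozen full-rank model. The proof is a standard counting argument. Extra feature tokens cannot raise the effective number of parameters, whereas extra subgraph tokens are new computing nodes.

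### 4.3 How Many Tokens Does a Dataset Need?

**Theorem 5.** *Let $F$ be full-rank with $L\ge4$. Let $G_1,\dots,G_M$ be graphs such that no feature vector occurs in two of them.*

1. *Every task is fitted with zero error by a prompt with $O(L\min\{M,\sqrt{Md}\})$ types. The implied constant is absolute.*
2. *For Lebesgue-almost every choice of targets in $\mathbb R^{M\times d}$, every prompt with zero error has at least $\min\{M/8,\sqrt{Md/2}\}$ types.*

The hypothesis holds almost surely when the features have a joint density. Wang, Sun and Cheng (2025) asked how prompt complexity grows with the dataset. For exact fitting by a shared prompt, the growth is linear up to $M\approx d$ and follows a square root afterwards. The saving comes from the token structure, which holds order $k^2$ parameters on $k$ types.

### 4.4 Extension to Normalized Aggregation and Binary Links

The *normalized* GCN of Kipf and Welling (2017) uses $S=D^{-1/2}(A+I)D^{-1/2}$. Here $A$ is the adjacency matrix of the prompted graph and $D$ holds the row sums of $A+I$. A prompt is *binary* if its inner weights and gains lie in $\{0,1\}$ and its gates are steps $\mathbb 1[\langle q,x\rangle+q_0>0]$. In that case $P_\omega(G)$ is an ordinary simple graph.

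**Theorem 6.** *Theorems 1, 2 and 5 and Corollary 1 hold for normalized GCNs. For normalized GCNs with $L\ge5$, the prompts in Theorems 1 and 2 and Corollary 1 can be taken to be binary.*

## 5 Conclusion

One subgraph prompt can make any full-rank GCN of depth at least four perform an arbitrary task on graphs with distinct features. We also identified the least depth for this guarantee under sum aggregation, and the optimal number of distinct tokens for generic datasets.

These are existence results, and we report no experiments. The constructions may use large features and many copies of a token. Theorem 5 does not bound the number of copies, and we do not show that gradient descent finds these prompts. The leak in the activation is needed: with plain ReLU, zero biases and $W_2=-I$, every output is zero. Attention models are not covered. Finally, the theorems apply equally to untrained weights, so universality alone cannot explain the benefit of pre-training.

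# Appendix

## A Theoretical Analysis and Proofs

**Reading Guideline.** Section A.1 fixes notation. Section A.2 contains five lemmas, of which Lemma 3 builds the prompt and Lemma 5 overcomes convexity. Section A.3 proves Theorems 1–5, and Section A.4 proves Theorem 6. The proofs of Theorems 3 and 4 do not use the lemmas.

### A.1 Preliminaries and Definitions

Apart from textbook results, we use two facts.

**Preliminary 1** (Cybenko, 1989). Linear combinations of gates are uniformly dense in the continuous functions on any compact subset of $\mathbb R^d$.

**Preliminary 2** (Warren, 1968; Goldberg and Jerrum, 1995). Any $n$ real polynomials of degree at most $r$ in $p\le n$ variables take at most $(8ern/p)^p$ sign vectors in $\{-,0,+\}^n$.

**Notation.** Throughout, $\mathcal G$ is a compact set of graphs, $N_0$ is its largest node count, and $\mathcal X$ is the compact set of features occurring in it. For a function $a$ on $\mathcal X$ and a given graph, $a$ also denotes the vector $(a(x_v))_v$. The all-ones vectors on the nodes and in $\mathbb R^d$ are $\mathbf 1$ and $\mathbf 1_d$.

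Put $\Phi_l(z)=\sigma(W_lz)$. For a full-rank model this is a Lipschitz homeomorphism with $\Phi_l(sz)=s\Phi_l(z)$ for $s\ge0$. We also use the identity

$$
t_+:=\max(t,0)=\frac{\sigma(t)+\alpha\,\sigma(-t)}{1-\alpha^2}. \tag{1}
$$

**Definition 1 (Silent sum).** Run the model on $P_\omega(G)$ with zero biases and with the data nodes starting from the zero state. The cross weights are still computed from the true features. The *silent sum* is the sum of the final states of all nodes in this run.

**Definition 2 (Attainable family).** Let $\Pi$ be a compact parameter set. A map $f:\Pi\times\mathcal G\to\mathbb R^d$ is *attainable* (with $k$ types) if, for every $\delta>0$, there are prompts $\omega(\pi)$ (with at most $k$ types) such that $F(P_{\omega(\pi)}(G))$ is continuous in $\pi$ and within $\delta$ of $f(\pi,G)$ on $\Pi\times\mathcal G$.

Uniform limits of attainable families are attainable, with the same bound on types.

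**Definition 3 (Separated set).** The set $\mathcal G$ is *separated* if there are finitely many parallel hyperplanes that avoid $\mathcal X$ and cut $\mathbb R^d$ into slabs, each containing the feature of at most one node of each graph.

Every finite set of graphs with distinct features is separated.

### A.2 Fundamental Lemmas

In this section $F$ is full-rank and $L\ge4$.

**Lemma 1 (From approximation to equality).** *Let $\mathcal G=\{G_1,\dots,G_M\}$, and let $\Pi=[-\rho,\rho]^{M\times d}$ with $\rho>0$. If $f(\pi,G_m)=C(G_m)+\pi_m$ is attainable (with $k$ types), then some prompt (with at most $k$ types) fits $C$ exactly.*

*Proof.* Take $\delta=\rho$ and put $E(\pi)_m=F(P_{\omega(\pi)}(G_m))-C(G_m)$. The continuous map $\pi\mapsto\pi-E(\pi)$ sends $\Pi$ into itself. By Brouwer's theorem it has a fixed point, and there $E(\pi)=0$. ∎

**Lemma 2 (Sources).** *Let $z_0,\dots,z_{L-1}\in\mathbb R^d$. A path of $L$ tokens with unit edge weights has features, continuous in these vectors, with the following property. When the path is run alone without biases, its first token has state $z_l$ at each layer $l<L$.*

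*Proof.* Number the tokens $0,\dots,L-1$. The state $h_i^{(l)}$ depends only on the features $p_j$ with $j\le i+l$. For $l\ge1$ and $i+l\le L-1$,

$$
h_{i+1}^{(l-1)}=\Phi_l^{-1}\big(h_i^{(l)}\big)-\tau h_i^{(l-1)}-h_{i-1}^{(l-1)},
$$

where $h_{-1}=0$. The last two terms depend only on the $p_j$ with $j<i+l$. Suppose that $p_0,\dots,p_{l-1}$ have been chosen. Starting from the requirement $h_0^{(l)}=z_l$, this identity successively gives the required values of $h_1^{(l-1)},\dots,h_l^{(0)}=p_l$. Each step is reversible and continuous, and the choice of $p_l$ does not affect $h_0^{(l')}$ for $l'<l$. ∎

We call such a path a *source* and its first token its *head*. We say that it *emits* $z_l$ at layer $l$. Emissions that we do not specify are zero.

Next fix gates $\beta,g_1,\dots,g_n$. For each input graph put $y=(A+\tau I)\beta$. Fix constants $K'\ge0$ and $K$, with $K\ge y_v$ for all nodes of all graphs in $\mathcal G$. Define

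$$
s^1=-\beta,\qquad s^2=K\mathbf 1-y,\qquad s^3=(A+\tau I)s^2+K'\mathbf 1 .
$$

The vectors $s^2$ and $s^3$ are nonnegative. A *reading* is a function of the graph of the form

$$
\ell=\eta\,\beta^\top(s^3+\tau s^2+\tau^2s^1)+a^\top(s^2+2\tau s^1)+c^\top s^1, \tag{2}
$$

where $a=\sum_i a_ig_i$, $c=\sum_ic_ig_i$, and the coefficients $\eta,a_i,c_i$ are nonnegative.

**Lemma 3 (Building the prompt).** *Let $\ell_1,\dots,\ell_J$ be readings and $b_1,\dots,b_J\in\mathbb R^d$. Let their coefficients depend continuously on $\pi\in\Pi$. Then*

$$
f=\sum_{j=1}^J\sigma(\ell_j\mathbf 1_d+b_j)
$$

*is attainable with $O(L(n+J))$ types.*

*Proof.* **Step 1: a network with directed links.** We first allow one-way links of any nonnegative weight. Biases are zero, and all nodes outside the sources start from zero. Every node has a self-loop of weight $\tau$. The edges of $G$ and of the sources remain undirected.

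Let *time $t$* mean layer $L-4+t$. Define

$$
\mathbf r_3=W_L^{-1}\mathbf 1_d,\quad \mathbf r_2=\Phi_{L-1}^{-1}(\mathbf r_3),\quad \mathbf r_1=\Phi_{L-2}^{-1}(\mathbf r_2),\quad \mathbf r_0=\Phi_{L-3}^{-1}(-\mathbf r_1).
$$

For $t=1,2$ and $s\ge0$, a node that aggregates $s\mathbf r_t$ from time $t$ has state $s\mathbf r_{t+1}$ at time $t+1$. The network consists of the following nodes and their sources.

*Data nodes.* One source emits $\mathbf r_0$ at time $0$, and its head links to each data node $v$ with weight $\beta(x_v)$. A second source emits $2K\mathbf r_1$ at time $1$ and $2K'\mathbf r_2$ at time $2$. Its head links to all data nodes through the constant gate $1/2$. Thus node $v$ has state $s^t_v\mathbf r_t$ at times $t=1,2,3$.

*Readers.* Reader $i$ receives a link of weight $g_i(x_v)$ from each data node. It also receives a unit link from a source emitting $N_0\mathbf r_1$ at time $1$. Put $o_i=N_0+g_i^\top s^1\ge0$. The state of the reader is zero through time $1$, is $o_i\mathbf r_2$ at time $2$, and is $(\tau o_i+g_i^\top s^2)\mathbf r_3$ at time $3$.

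*Relays.* Relay $i$ receives a unit link from reader $i$. Its state is zero through time $2$ and is $o_i\mathbf r_3$ at time $3$.

*Outputs.* Each pair $(\ell,b)$ has one output node. It receives links of weight $\eta\beta(x_v)$ from data node $v$, weight $a_i$ from reader $i$, and weight $c_i$ from relay $i$. It also receives a unit link from its own source. This source emits $\eta N_0\mathbf r_1$ at time $1$ and $W_L^{-1}b-\kappa\mathbf r_3$ at time $3$, where

$$
\kappa=N_0\Big(\eta\tau^2+2\tau\sum_ia_i+\sum_ic_i\Big).
$$

The output has states $\lambda_2\mathbf r_2$ and $\lambda_3\mathbf r_3$ at times $2$ and $3$, where

$$
\lambda_2=\eta(N_0+\beta^\top s^1)\ge0,\qquad \lambda_3=\tau\lambda_2+\eta\beta^\top s^2+\sum_ia_io_i\ge0 .
$$

Apart from its source, it aggregates from time $3$ the vector $\mathbf r_3$ multiplied by

$$
\tau\lambda_3+\eta\beta^\top s^3+\sum_ia_i(\tau o_i+g_i^\top s^2)+\sum_ic_io_i=\ell+\kappa .
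$$

Its final state is therefore $\sigma(\ell\mathbf 1_d+b)$.

**Step 2: removing the directions.** Give sources, data nodes, readers, relays and outputs the levels $1,2,3,4$ and $9$. Every one-way link goes to a higher level. Let $\zeta>0$ be small, with $1/\zeta$ an integer, and make three changes:

- Multiply the source features by $\zeta$.
- Replace each link of weight $w$ from level $i$ to level $i'$ by an undirected edge of weight $\zeta^{i'-i}w$.
- Replace each output node by $\zeta^{-9}$ non-adjacent copies with the same neighbors.

Each token uses at most one gate, and all weights lie in $[0,1]$ for small $\zeta$. So this is a prompt.

Consider its silent run. Copies have equal states, so we track one copy of each output. Divide all states at level $i$ by $\zeta^i$. By homogeneity, the rescaled states obey the recursion of Step 1 with additional backward links. The backward weight of a link is $\zeta^{2(i'-i)}w$. For a link into an output, the total backward weight over all copies is $\zeta^{9-2i}w\le\zeta w$.

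The recursion has $L$ steps, Lipschitz maps and bounded coefficients. Hence the rescaled states differ from those of Step 1 by $O(\zeta)$, uniformly on $\Pi\times\mathcal G$. In the silent sum, the $\zeta^{-9}$ copies of each output cancel its scale $\zeta^9$, and all other nodes contribute $O(\zeta)$. The silent sum is therefore $f+O(\zeta)$.

**Step 3: restoring features, biases and mean pooling.** Fix such a family of prompts, with $k_0$ tokens and silent sum $Z$. For a large integer $R$, multiply all token features by $R$ and add $R-k_0$ isolated tokens with zero features. Let $z_*$ be the final state of such an isolated token in the true model.

Divide the true states of all other nodes by $R$. They then follow the same recursion with data features $x_v/R$ and biases $\theta_l/R$, so they converge uniformly to the silent run. The true output is thus

$$
\frac{R\,(Z+o(1))+(R-k_0)z_*}{N+R}\longrightarrow Z+z_* .
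$$

To cancel $z_*$, include in Step 1 one more output with $\ell=0$ and $b=\sigma^{-1}(-z_*)$.

The construction uses $O(n+J)$ sources of $L$ tokens each, and $O(n+J)$ other types. All its parameters are continuous in $\pi$. ∎

Readings have nonnegative coefficients, but they approximate a much larger class. Put $Q=\|y\|^2$. Let $\mathcal L$ be the vector space of functions

$$
G\mapsto \text{const}+\sum_v\big(w(x_v)y_v+\phi(x_v)\big),
$$

with $w$ and $\phi$ continuous on $\mathcal X$. Let $\mathcal A=\{\ell-\eta Q:\ell\in\mathcal L,\ \eta\ge0\}$.

**Lemma 4 (Signed readings).** *If $\ell_1,\dots,\ell_J\in\mathcal A$ are fixed and the $b_j(\pi)$ are continuous, then $\sum_j\sigma(\ell_j\mathbf 1_d+b_j(\pi))$ is attainable.*

*Proof.* Constants can be absorbed into the $b_j$. By Lemma 3, it suffices to approximate all the $\ell_j$ uniformly by readings with common gates and common $K,K'$.

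If $g$ is a gate, then so are $1-g$ and the constant $1/2$, and $-g=(1-g)-1$. Hence any linear combination of gates becomes a nonnegative combination after a sufficiently large constant is added.

Since $A$ is symmetric, $\beta^\top s^3=K\mathbf 1^\top y-Q+K'\beta^\top\mathbf 1$. So the reading (2) equals

$$
-\eta Q+\sum_v(\eta K-\eta\tau\beta-a)(x_v)\,y_v+\sum_v\big((\eta K'-c)\beta+\chi\big)(x_v), \tag{3}
$$

where $\chi=\eta\tau K\beta-\eta\tau^2\beta^2+Ka-2\tau a\beta$ does not depend on $c$ or $K'$.

Let $\ell_j$ have data $(\eta,w,\phi)$. After an arbitrarily small perturbation, $\eta>0$ and, by Preliminary 1, $w$ is a linear combination of gates. Choose $K\ge\max y_v$ so large that

$$
a=\eta K-\eta\tau\beta-w
$$

is a nonnegative combination of gates for every $j$. Next approximate the continuous function $(\chi-\phi)/\beta$ by a linear combination $\psi$ of gates. Choose $K'$ so large that $c=\eta K'+\psi$ is a nonnegative combination for every $j$. Then (3) becomes

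$$
-\eta Q+\sum_vw(x_v)y_v+\sum_v(\chi-\psi\beta)(x_v),
$$

which is as close to $\ell_j$ as we wish. ∎

Let $\mathcal K$ be the uniform closure, on $\mathcal G$, of the finite sums $\sum_j\sigma(\ell_j\mathbf 1_d+b_j)$ with $\ell_j\in\mathcal A$ and $b_j\in\mathbb R^d$. It is a closed convex cone. It contains all constant vectors because $\sigma$ is onto.

**Lemma 5 (Density).** *If $\mathcal G$ is separated, the gate $\beta$ can be chosen so that $\mathcal L$ separates non-isomorphic graphs of $\mathcal G$ and $\mathcal K$ contains every task that is continuous on $\mathcal G$.*

*Proof.* **Choice of $\beta$.** Let $q$ be a normal vector of the hyperplanes. By compactness, the numbers $\langle q,x_v\rangle$ within any one graph differ by at least some fixed $\delta>0$. Put $\beta(x)=\operatorname{sig}(t\langle q,x\rangle-t_0)$, where $e^{t\delta}\ge4$ and $t_0$ makes the argument nonpositive on $\mathcal X$.

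For $s\le0$ we have $e^s/2\le\operatorname{sig}(s)\le e^s$. So when the values of $\beta$ on a graph are sorted, each is at least twice the previous one. In particular, their subset sums are distinct.

For a slab $I$ and a continuous function $\phi$, define

$$
Y_I=\sum_{v:\,x_v\in I}y_v,\qquad Z_{I,\phi}=\sum_{v:\,x_v\in I}\phi(x_v).
$$

These functions lie in $\mathcal L$, because the indicator of $I$ is continuous on $\mathcal X$. Each sum has at most one term. The $Z_{I,\phi}$ determine which slabs are occupied, and by which features. If $v$ occupies $I$, then $Y_I-\tau\beta(x_v)$ is the sum of $\beta$ over the neighbors of $v$, and this determines those neighbors. So these functions determine the graph up to isomorphism.

**Convex functions.** Let $\ell\in\mathcal L$. By (1), $(\ell\mathbf 1_d+b)_+\in\mathcal K$ for every $b$. Taking $b_i=0$ and the other entries very negative gives $\ell_+\mathbf e_i\in\mathcal K$.

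A continuous convex function $\psi$ on a compact interval is a uniform limit of constants plus nonnegative combinations of functions $s\mapsto(\pm s-s_0)_+$. Hence

$$
\psi(\ell)\,\mathbf e_i\in\mathcal K \tag{4}
$$

whenever $\psi$ is continuous and convex on an interval containing the range of $\ell$.

**Negative squares.** Since $Q=\sum_IY_I^2$, (4) gives $Q\mathbf e_i\in\mathcal K$ for all $i$. For large $T$,

$$
-Q\mathbf 1_d=\sigma\big((T-Q)\mathbf 1_d\big)-T\mathbf 1_d\in\mathcal K .
$$

Adding $Q\mathbf e_{i'}$ for all $i'\ne i$ shows that $-Q\mathbf e_i\in\mathcal K$. Now let

$$
\mathcal M=\{\ell\in\mathcal L:\ -\ell^2\mathbf e_i\in\mathcal K\text{ for all }i\}.
$$

This set contains $Y_I$, because $-Y_I^2=-Q+\sum_{I'\ne I}Y_{I'}^2$. It contains $Z_{I,\phi}$, because $-Z_{I,\phi}^2=Z_{I,-\phi^2}\in\mathcal L$. It is closed under real multiples. It is also closed under sums, by (4) and the identity

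$$
-(\ell+\ell')^2=-2\ell^2-2\ell'^2+(\ell-\ell')^2 .
$$

So $\mathcal M$ is a vector space that separates non-isomorphic graphs.

**Conclusion.** Let $\ell\in\mathcal M$. For large $T$, both functions $s\mapsto Ts^2\pm e^s$ are convex on an interval containing the range of $\ell$. Therefore

$$
\pm e^\ell\mathbf e_i=(T\ell^2\pm e^\ell)\mathbf e_i-T\ell^2\mathbf e_i\in\mathcal K .
$$

The span of $\{e^\ell:\ell\in\mathcal M\}$ is an algebra containing the constants. It separates the points of the compact quotient of $\mathcal G$ by isomorphism. The Stone–Weierstrass theorem, applied to each coordinate of the task, completes the proof. ∎

### A.3 Proofs of the Main Theorems

#### A.3.1 Proof of Theorem 1

Prompted outputs are isomorphism-invariant, so we may assume that the graphs are pairwise non-isomorphic. They form a separated set. Choose $\beta$ by Lemma 5.

The vector space $\mathcal L$ separates these finitely many graphs, so some $\ell\in\mathcal L$ takes distinct values on them. Order the graphs so that $t_m=\ell(G_m)$ increases. Choose $\mu_1<t_1<\mu_2<\dots<\mu_M<t_M$. With $\pi_0=0$, put

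$$
f_0(\pi,G)=\sum_{m=1}^M\big((\ell(G)-\mu_m)\mathbf 1_d+\pi_m-\pi_{m-1}\big)_+ .
$$

Let $\pi$ range over a sufficiently small cube around $0$. On $G_m$, the first $m$ arguments are positive in every coordinate and the others are negative. The sum telescopes, so $f_0(\pi,G_m)=f_0(0,G_m)+\pi_m$.

By (1), $f_0$ has the form treated in Lemma 4. By Lemma 5, $C-f_0(0,\cdot)\in\mathcal K$. Their sum is $C(G_m)+\pi_m$, which is therefore a uniform limit of families of that form. It is attainable, and Lemma 1 gives a prompt with zero error. ∎

#### A.3.2 Proofs of Theorem 2 and Corollary 1

For a graph with distinct features, almost every $q$ gives distinct projections $\langle q,x_v\rangle$. By Fubini's theorem, one fixed $q$ does so almost surely. Choose $\delta>0$ such that, with probability at least $1-\epsilon/2$, the projections within $G$ differ pairwise by more than $\delta$. By Fubini's theorem again, some grid $t+\delta\mathbb Z$ almost surely contains no projection.

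By Lusin's theorem, the intersection of these two events contains a compact set $\mathcal G$, of probability at least $1-\epsilon$, on which $C$ is continuous. Finitely many of the grid hyperplanes show that $\mathcal G$ is separated. Lemmas 4 and 5, with $\Pi$ a single point, give a prompt with error at most $\epsilon$ on $\mathcal G$. This proves Theorem 2.

For the corollary, take a compact set of probability at least $1-\epsilon/4$ on which $C$ is continuous. Its relabelings form a finite union of compact sets, and $C$ is continuous on that union. Extend this restriction by Tietze's theorem and average over relabelings. The result is a continuous task $C'$ with $\Pr[C'(G)\ne C(G)]\le\epsilon/4$.

For all small $\delta$, we have $\|C'(G^\delta)-C'(G)\|\le\epsilon/2$ with probability at least $1-\epsilon/4$. The graph $G^\delta$ almost surely has distinct features. Apply Theorem 2 to $G^\delta$, $C'$ and $\epsilon/2$. ∎

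#### A.3.3 Proof of Theorem 3

We use the convexity of networks with nonnegative weights (Amos et al., 2017), along edge switches that cancel the interaction between layers.

**A linear lower bound.** Fix a prompt and a graph $G^*$ with adjacency matrix $A^*$. Let $f(G)$ be the sum, over all nodes of $P_\omega(G)$, of the first coordinate of the final state. On $\mathcal H_N$ this is a fixed positive multiple of the first output coordinate.

For $P_\omega(G^*)$, let $S$ be the aggregation matrix and let $H^{(l)}$ have the states at layer $l$ as its rows. Let $D_l$ have entry $1$ where the pre-activation at layer $l$ is nonnegative, and entry $\alpha$ elsewhere. Let $\lambda$ be the first column of $D_L$.

Suppose that $G\in\mathcal H_N$ has adjacency matrix $A^*+\Delta$. Extend $\Delta$ by zero to the tokens, and assume

$$
\Delta H^{(0)}=0,\qquad \Delta\lambda=0 . \tag{5}
$$

The two graphs have the same features, and hence the same cross links. So the new aggregation matrix is $S'=S+\Delta\ge0$. We claim that

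$$
f(G)\ge f(G^*)+\sum_{i=1}^d\xi_i^\top\Delta\chi_i \tag{6}
$$

for vectors $\xi_i,\chi_i\in\mathbb R^N$ that do not depend on $\Delta$.

By (5), the first layer is unchanged and $\lambda^\top S'=\lambda^\top S$. For every matrix $Z$ we have $\sigma(Z)\ge D_l\odot Z$ entrywise, with equality at the layer-$l$ pre-activations of $P_\omega(G^*)$. For $L\le2$, these facts give (6) with $\xi_i=0$.

For $L=3$, the new second layer is entrywise at least $H^{(2)}+E$, where $E=D_2\odot(\Delta H^{(1)}W_2^\top)$. Since $\lambda$, $S'$ and $W_3$ are nonnegative,

$$
f(G)\ge\lambda^\top\big(S'(H^{(2)}+E)W_3^\top+\mathbf 1\theta_3^\top\big)\mathbf e_1
=f(G^*)+\lambda^\top SEW_3^\top\mathbf e_1 .
$$

This is (6), where $(\xi_i)_v=(W_3)_{1i}(S\lambda)_v(D_2)_{vi}$ and $\chi_i$ is the $i$-th column of $H^{(1)}W_2^\top$, both restricted to the data nodes.

**Switches.** Split the data nodes into $m=N/8$ groups of eight consecutive nodes. In each group, pair the $i$-th node with the $(9-i)$-th. The four pairs have the same feature sum. Their sums of $\lambda$ lie in $\{2\alpha,1+\alpha,2\}$, so two pairs have the same sum of $\lambda$.

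For group $I$, let $z_I$ equal $1$ on one of these two pairs, $-1$ on the other, and $0$ elsewhere. There are at most $12$ possibilities for $z_I$. For $I<J$, the matrix

$$
\Delta_{IJ}=z_Iz_J^\top+z_Jz_I^\top
$$

and its negative satisfy (5). Let $s_{IJ}=1$ if $\sum_i\xi_i^\top\Delta_{IJ}\chi_i\ge0$, and let $s_{IJ}=-1$ otherwise.

If the prompt has error below $1/2$ on all of $\mathcal H_N$, then $G^*$ is the unique maximizer of $f$. By (6), it follows that

$$
A^*+s_{IJ}\Delta_{IJ}\ \text{ is not a 0/1 matrix for any } I<J. \tag{7}
$$

**Counting.** For fixed $(z_I)$, the signs $(s_{IJ})$ come from $\binom m2$ quadratic polynomials in $2Nd$ variables. By Preliminary 2, at most $12^m e^{O(dN\log N)}$ collections $((z_I),(s_{IJ}))$ arise over all prompts and all $G^*$.

Fix one collection and choose $A^*$ uniformly at random. The matrix $A^*+s_{IJ}\Delta_{IJ}$ is 0/1 exactly when $16$ entries of the block $(I,J)$ take prescribed values. These events are independent for different pairs $I<J$. So (7) has probability

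$$
(1-2^{-16})^{\binom m2}=e^{-\Omega(N^2)}.
$$

By a union bound, only a vanishing fraction of the graphs $G^*$ admit a prompt with error below $1/2$. The argument did not use the form of the gates. ∎

#### A.3.4 Proof of Theorem 4

On $\mathcal H_N$, the map $\phi$ matters only through its $N$ values. Together with the model and the classifier, this gives $p=O(N)$ real parameters.

For each graph and each of the $2^{NdL}$ choices of activation slopes, the pre-activations and the classifier score are polynomials of degree at most $L+2$ in these parameters. There are $2^{O(N^2)}$ such polynomials in total. Their signs determine the true slopes, layer by layer, and then every prediction. By Preliminary 2, at most $2^{O(N^3)}$ labelings can be produced.

By Hoeffding's inequality, a uniformly random labeling agrees with a fixed one on more than a $1/2+\epsilon$ fraction of $\mathcal H_N$ with probability at most $\exp(-2\epsilon^22^{N(N-1)/2})$. For large $N$ the union bound is below one. ∎

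#### A.3.5 Proof of Theorem 5

**Lower bound.** Fix $k$ types and the number of copies of each. The prompt then has at most

$$
k(2d+2)+k(k+1)/2\le4kd+k^2
$$

real parameters. The $Md$ outputs are locally Lipschitz functions of them. If $k<\min\{M/8,\sqrt{Md/2}\}$, there are fewer than $Md$ parameters, so the image has measure zero. A countable union over the numbers of copies still has measure zero.

**Upper bound.** We fit the graphs in blocks, as Baum (1988) does for points. A block is isolated by the evenness argument for cyclic polytopes (Gale, 1963).

*Choice of gates.* Choose $q$ giving different projections to all different feature vectors in the dataset. The numbers $t_m=\max_{v\in G_m}\langle q,x_v\rangle$ are then distinct, and we order the graphs so that they increase. For $n\le M$, consider the $n\times M$ matrix with entries

$$
\sum_{v\in G_m}\exp\big(j\,s\,\langle q,x_v\rangle\big)\in\big[e^{jst_m},\,N_0e^{jst_m}\big],\qquad j=1,\dots,n.
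$$

By the strict rearrangement inequality, the diagonal term dominates each maximal minor as $s\to\infty$. So all maximal minors are positive for large $s$.

Since $e^T\operatorname{sig}(z-T)\to e^z$ as $T\to\infty$, there are gates $g_1,\dots,g_n$ for which the matrix $U_{jm}=\sum_{v\in G_m}g_j(x_v)$ also has positive maximal minors. Let $V$ be its row space, viewed as a space of functions on the dataset.

*Elements of $V$ are limits of readings.* Write a combination $\phi$ of the $g_j$ as $\phi^+-\phi^-$, by splitting its coefficients into positive and negative parts. In (2) take $\beta\equiv1/2$, $\eta=0$, $a=\phi^+/K$ and $c=2\phi^-$. As $K\to\infty$ the reading tends to $\sum_v\phi(x_v)$, uniformly for bounded coefficients.

By Lemma 3 and (1), a constant plus a sum of $J$ terms $(\ell\mathbf 1_d+b)_+$, with $\ell\in V$ and $b$ continuous in $\pi$, is therefore attainable with $O(L(n+J))$ types.

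Let $\pi\in[-1,1]^{M\times d}$. Choose $T$ such that $Z_m=C(G_m)+\pi_m+T\mathbf 1_d$ always lies in $[0,2T]^d$. By Lemma 1, it suffices to write $G_m\mapsto Z_m$ as such a sum with $n+J=O(\min\{M,\sqrt{Md}\})$. Let $B$ be the least even integer with $B\ge\sqrt{Md}$.

*Case $B\ge M$.* Here $M\le3\sqrt{Md}$. Take $n=M$, so that $V$ contains every function on the dataset. Let $\ell_m$ equal $0$ on $G_m$ and $-2T$ on the other graphs. Then $\sum_m(\ell_m\mathbf 1_d+Z_m)_+$ is the required sum, with $J=M$.

*Case $B<M$.* Take $n=B+1$. Cover $\{1,\dots,M\}$ by $\lceil M/B\rceil$ intervals of $B$ indices, and assign each index to one interval containing it.

For an interval $I$, let $\psi_I(G_m)$ be the determinant of the columns of $U$ in $I$, in order, followed by column $m$. Then $\psi_I\in V$, and $\psi_I$ vanishes on $I$. It is positive outside $I$, because the maximal minors are positive and $B$ is even.

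The columns in $I$ are independent. So any values on $I$ are interpolated by an element of $V$ that depends linearly on them. For each coordinate $i$, interpolate $(Z_m)_i$ at the indices assigned to $I$, and $0$ at the other indices of $I$. Subtract a fixed large multiple of $\psi_I$. This gives $\ell_{I,i}\in V$, continuous in $\pi$, with the same values on $I$ and nonpositive values outside $I$. Hence

$$
Z_m=\sum_{I}\sum_{i=1}^d\big(\ell_{I,i}(G_m)\big)_+\mathbf e_i .
$$

Each term has the required form, with $b_i=0$ and the other entries of $b$ very negative. Finally, $J=d\lceil M/B\rceil\le2\sqrt{Md}$, $n\le\sqrt{Md}+3$, and $\sqrt{Md}<M$. ∎

### A.4 Normalized Aggregation: Proof of Theorem 6

The lower bound of Theorem 5 is unchanged, since degrees are at least one and the output remains locally Lipschitz. The other proofs depend on the aggregation rule only through Lemma 3, whose readings we now define with $\tau=1$. Step 3 of that lemma applies to the normalized model as written. It remains to approximate $f$ by normalized silent sums.

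**Controlling the degrees.** Fix a prompt, and let $\hat A$ be the adjacency matrix of $P_\omega(G)$. Choose a number $t_u>0$ for each token, put $t_u=1$ for data nodes, and let $T=\operatorname{diag}(t_u)$. We claim that the silent sum computed with the aggregation matrix $T(\hat A+I)T$ is a uniform limit of normalized silent sums.

Let $\Lambda'\gg\Lambda$ be integers. Add a clique of $\Lambda'$ tokens with zero features and unit edges. Join each old node $u$ to the clique by edges of total weight $\lfloor\Lambda/t_u^2\rfloor$, using constant gates for the data nodes. These edges have weight $1/2$ in the weighted case and weight $1$ in the binary case.

First fix $\Lambda$. The degrees of the old nodes do not depend on $\Lambda'$, and the clique degrees are at least $\Lambda'$. So the normalized matrix has boundedly many nonzero entries between old and new nodes, each $O(\Lambda'^{-1/2})$. Its clique block has column sums at most one. By induction on the layers, the sum of the norms of the clique states is $O(\Lambda'^{-1/2})$. As $\Lambda'\to\infty$, the clique therefore disappears from both the recursion and the silent sum.

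An old node $u$ has degree $\Lambda/t_u^2+O(1)$. Hence $\Lambda$ times the old block of the normalized matrix tends to $T(\hat A+I)T$ as $\Lambda\to\infty$. By homogeneity, multiplying all token features by $\Lambda^L$ compensates for the factor $\Lambda$ in each layer. This proves the claim.

Take $T=I$, and join all old nodes to the same $2\Lambda$ clique tokens. This adds two types. So Lemma 3 holds for the normalized model, which proves the first assertion.

**Binary prompts.** Let $L\ge5$. Theorems 1 and 2 and Corollary 1 use Lemma 3 only through Lemma 4, where the readings do not depend on $\pi$. We prove that case of Lemma 3 with binary prompts, without the bound on types.

We first rebuild Step 1 with step gates and with no self-loops on tokens. Data nodes keep the matrix $A+I$, and Lemma 2 applies to the sources with $\tau=0$. Let time $t$ now mean layer $L-5+t$. Put $\mathbf r_4=W_L^{-1}\mathbf 1_d$, and define $\mathbf r_3,\dots,\mathbf r_0$ backwards as before.

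Every sigmoid gate is a uniform limit, from below, of nonnegative combinations of step gates. So the source attached through $\beta$ can be replaced by finitely many sources attached through step gates. This changes $s^1,s^2,s^3$ by an arbitrarily small amount and keeps $s^2,s^3\ge0$. The constant gate $1/2$ becomes a constant step gate with link weight $1/2$.

For each step gate $g$ that we need, use a directed chain consisting of a reader and two relays. The reader receives the same kinds of links as before. At time $4$ the three tokens have states

$$
(g^\top s^3)\,\mathbf r_4,\qquad (g^\top s^2)\,\mathbf r_4,\qquad (N_0+g^\top s^1)\,\mathbf r_4 .
$$

Each output receives links only from these chains and from its own source, which supplies the offset at time $4$. Its final state can thus be made equal to $\sigma(\ell\mathbf 1_d+b)$ for any $\ell=\sum_{t=1}^3a_t^\top s^t$, where the $a_t$ are nonnegative combinations of step gates. Such functions approximate every reading (2).

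Apply Step 2 with levels $1,2,3,4,5,11$ and with $\zeta^{-11}$ copies of each output. The backward weights are again $O(\zeta)$. We obtain a weighted prompt with step gates whose final token states, in the silent run without token self-loops, sum to approximately $f$. Its tokens of positive gain are the readers and the heads of the data sources. No two of these are adjacent.

We now remove the weights. Put $m_j=\gamma_j$ for tokens of positive gain, and $m_j=m$ for all others. By the non-adjacency just noted, a large $m$ ensures

$$
\rho_{ij}:=\frac{A_{in}[i,j]}{m_im_j}\le1\qquad\text{for all } i,j .
$$

Replace token $j$ by $\nu$ copies with feature $p_j/\sqrt\nu$ and factor $t_j=m_j/\sqrt\nu$. The copies keep the gate of $j$, with gain $1$ if $\gamma_j>0$ and gain $0$ otherwise. Between the copies of $i$ and the copies of $j$, place an unweighted regular bipartite graph of degree $\lfloor\rho_{ij}\nu\rfloor$. This prompt is binary.

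Under the aggregation matrix $T(\hat A+I)T$, all copies of a token have the same state. Multiply that state by $\sqrt\nu$. In the resulting recursion:

- the weight between token $j$ and data node $v$ is $\gamma_jg_j(x_v)$ in both directions;
- the weight between tokens $i$ and $j$ is $m_im_j\lfloor\rho_{ij}\nu\rfloor/\nu$, which tends to $A_{in}[i,j]$;
- the self-loop of token $j$ has weight $m_j^2/\nu$, which tends to $0$.

Hence, as $\nu\to\infty$, the silent sum divided by $\sqrt\nu$ converges uniformly to the sum of the final token states of the weighted prompt. Dividing all token features once more by $\sqrt\nu$ supplies this factor.

The clique construction now converts this prompt into a binary prompt for the normalized model, and Step 3 keeps it binary. Only token features depend on $\pi$, so the output is continuous in $\pi$. This proves the second assertion. ∎
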